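# Gaussian PCA in Sparse Data-Dependent Noise: Removing the Error Floor Costs Exponentially Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the limits of PCA in sparse, linearly data-dependent noise. Narayanamurthy and Vaswani showed that the SVD recovers an $r$-dimensional subspace from nearly $r$ samples, up to an error floor that does not decrease with the sample size $\alpha$. We determine how far any estimator can go below this floor when the true data is Gaussian. Fix the noise level and a bound $b<1/4$ on the fraction of noisy entries per row. For $r\ge16/b$, the minimax subspace error is of order $\min\{1,fr/\log\alpha\}$, where $f$ is the condition number. Thus the floor can be removed, but accuracy $\varepsilon$ costs $\exp(\Theta(fr/\varepsilon))$ samples. A polynomial-time estimator attains the rate.

We also locate both ends of this regime. Exact recovery is possible for $b<1/(2r+2)$, consistent estimation is impossible for $b\ge1/4$, and the rate is logarithmic at every $b$ strictly in between.

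## I. Introduction

In PCA in sparse data-dependent noise (PCA-SDDN), each sample is a vector from an unknown $r$-dimensional subspace of $\mathbb R^n$. Some of its entries have been perturbed by unknown linear functions of the vector itself. The problem arises in PCA with missing data and in the subspace update step of robust subspace tracking [1]–[4].

Let $q$ bound the noise-to-signal ratio, let $b$ bound the fraction of noisy entries in any row, and let $f$ be the condition number of the true data. By [1, Corollary 2.4], the SVD attains any error $\varepsilon>10\sqrt b\,qf$ from $O(q^2f^2r\log n/\varepsilon^2)$ bounded samples. The guarantee does not improve further with more samples.

This floor could be a weakness of the SVD, which ignores the fact that most entries of every row are exact. We ask what the best estimator can do in the standard case of Gaussian data, where the shape of the data distribution is also known.

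*Contributions.* (1) Our main result is a lower bound of order $q\min\{1,fr/\log\alpha\}$ for every estimator. In particular, a floor of order $q$ persists up to $e^{fr}$ samples. (2) We give an estimator with error $O(fr/\log\alpha)$ at any noise level, so the dependence on $f$, $r$ and $\alpha$ is tight. (3) We show that the logarithmic regime extends from $b=1/(2r+2)$ to $b=1/4$.

*Organization.* Sec. II gives the problem and the two bounds. Sec. III discusses related work, and Sec. IV gives the thresholds in $b$. The lower bound is proved in Sec. V, and we conclude in Sec. VI. The remaining proofs are in the appendices.

### A. Notation

A prime denotes transpose, $\|\cdot\|$ is the Euclidean or spectral norm, and $e_i$ is the $i$-th standard basis vector. A basis matrix has orthonormal columns. For $n\times r$ basis matrices, the subspace error
$$\mathrm{SE}(P_1,P_2)=\|(I-P_1P_1')P_2\|=\|P_1P_1'-P_2P_2'\|$$
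is a metric on their spans. For a function $h$ of a symmetric matrix, $\partial_Dh$ is its derivative in direction $D$. Total variation distance is written TV. The letters $c,C$ denote positive constants that depend only on $b$, unless stated otherwise.

### B. Significance and novelty of the lower bound

Scalar Fourier constructions can hide a change of order $1/\log\alpha$ in one variance [6], [7]. The difficulty here is the factor $r$. To obtain it, we move order $r^2$ entries of the covariance by $1/\log\alpha$ each, in a coherent pattern. But the noise selects whole rows, and each row then moves by $\sqrt r/\log\alpha$. This is more than a scalar construction can hide. We proceed in three steps.

(1) A multivariate Gaussian density, as a function of its covariance, satisfies
$$\partial_{e_iv'+ve_i'}^2=4\,\partial_{e_ie_i'}\,\partial_{vv'}.\tag{1}$$
Hence the second-order effect of perturbing row $i$ involves $i$ only through the diagonal direction $e_ie_i'$. These directions add up over all rows to a matrix of bounded norm.

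(2) As a result, a random perturbation of a small fraction of the rows masks a dense shift along $vv'$. The shift changes the expectation of any test by little more than a small fraction of that expectation's range over nearby covariances.

(3) By duality, a small fraction of fully noisy samples can cancel the remaining discrepancy, down to order $1/\alpha$ in total variation.

## II. PCA in Sparse Data-Dependent Noise

### A. Problem setting

For $t=1,\dots,\alpha$ we observe
$$y_t=(P+N_t)a_t\in\mathbb R^n,$$
where $P$ is an $n\times r$ basis matrix and $n>r$.

**Assumption 2.1.** The $a_t$ are i.i.d. $\mathcal N(0,\Lambda)$. The matrix $\Lambda$ is diagonal, with smallest eigenvalue $\lambda^->0$ and condition number at most $f$. The matrices $N_t$ are deterministic, $\|N_t\|\le q$, and the rows of $N_t$ outside a set $\mathcal T_t$ are zero. Each index belongs to at most $b\alpha$ of the sets $\mathcal T_t$.

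This is the PCA-SDDN model of [1], with $N_t=I_{\mathcal T_t}M_{s,t}P$, Gaussian coefficients and no uncorrelated noise. Neither $N_t$ nor $\mathcal T_t$ is known to the estimator.

The *minimax error* $\mathcal R_\alpha$ is the infimum of those $\varepsilon$ for which some estimator achieves $\mathrm{SE}(\hat P,P)\le\varepsilon$ with probability at least $0.9$ on every instance satisfying Assumption 2.1.

### B. The lower bound

**Theorem 2.2.** Let $b\in(0,1)$, $q\in(0,2]$, $f\ge1$, $r\ge16/b$ and $\alpha\ge C\log n$. Then
$$\mathcal R_\alpha\ \ge\ c\,q\,\min\Big\{1,\frac{fr}{\log\alpha}\Big\}.$$
This holds even if $\Lambda$ is known.

We prove this in Sec. V.

### C. An estimator and guarantee for it

Let $b<1/4$ and $\Sigma=P\Lambda P'$. Any two rows are both noise-free at more than half of the times. A linear combination of them is therefore a sequence of independent centered Gaussians, most of which have the variance prescribed by $\Sigma$. We estimate this majority variance by deconvolution on the logarithmic scale.

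For $g\sim\mathcal N(0,1)$, let
$$\chi(s)=\mathbb E|g|^{\mathrm is}=\frac{2^{\mathrm is/2}}{\sqrt\pi}\,\Gamma\Big(\frac{1+\mathrm is}{2}\Big).$$
Set $\theta_0=\arcsin\frac1{2-4b}<\frac\pi2$, and define $K$ by $(1-2b)\Pr(|\log|g||\le K)=\frac34-b$.

**Algorithm 1** (majority variance $\hat V$ of scalars $Y_1,\dots,Y_\alpha$).

1. If more than half of the $Y_t$ are zero, return $0$.
2. Let $\hat\mu$ be a median of the $\log|Y_t|$, and let $s=\pi/(2K)$.
3. While $s\le(\log\alpha)/\pi$, perform in order
$$\Phi(s)=\frac1{\alpha\chi(s)}\sum_{t:Y_t\ne0}|Y_t|^{\mathrm is},\qquad \hat\mu\leftarrow\hat\mu+\frac{\mathrm{Arg}(e^{-\mathrm is\hat\mu}\Phi(s))}{s},\qquad s\leftarrow\frac{\pi s}{2\theta_0}.$$
4. Return $e^{2\hat\mu}$.

**Algorithm 2** (subspace estimate). Write $y^{(i)}$ for the $i$-th row of the data.

1. Compute $\hat\sigma_i=\hat V(y^{(i)})^{1/2}$. If it is zero, set row and column $i$ of $\hat\Sigma$ to zero. Otherwise let $d_i$ be the integer power of two in $(\hat\sigma_i/2,\hat\sigma_i]$.
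2. For the remaining $i,j$, set
$$\hat\Sigma_{ij}=\frac{d_id_j}{4}\Big[\hat V\Big(\frac{y^{(i)}}{d_i}+\frac{y^{(j)}}{d_j}\Big)-\hat V\Big(\frac{y^{(i)}}{d_i}-\frac{y^{(j)}}{d_j}\Big)\Big].$$
3. Return the top $r$ eigenvectors $\hat P$ of $\hat\Sigma$.

For fixed $b$, this takes $O(n^2\alpha\log\log\alpha+n^3)$ operations. It uses only $b$ and $r$.

**Theorem 2.3.** Let Assumption 2.1 hold with $b<1/4$ and any $q$. If $\alpha\ge C\log^2n$, then with probability at least $1-n^{-10}$,
$$\mathrm{SE}(\hat P,P)\le\frac{200\operatorname{tr}\Lambda}{\lambda^-\log\alpha}\le\frac{200fr}{\log\alpha}.$$

The proof is in Appendix I. The two theorems give the minimax rate.

**Corollary 2.4.** Fix $b\in(0,1/4)$ and $q\in(0,2]$. For all $f\ge1$, $n>r\ge16/b$ and $\alpha\ge C\log^2n$,
$$\mathcal R_\alpha\asymp\min\Big\{1,\frac{fr}{\log\alpha}\Big\},$$
with constants depending only on $b$ and $q$.

### D. Discussion

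For constant $b$ and $f$, the floor in [1] is of order $q$. Theorem 2.2 shows that no estimator improves on this order with $e^{O(r)}$ samples. With far more samples, the SVD is no longer optimal: its worst-case error stays of order at least $q$ (Remark 5.3), whereas Algorithm 2 is consistent.

The floor also holds under the boundedness assumption of [1]. Conditioning each $a_t$ on $\|\Lambda^{-1/2}a_t\|^2\le8r$ changes the law of the data by at most $\alpha e^{-2r}$ in TV. For $\alpha\le e^r$, the proof of Theorem 2.2 therefore still gives the bound $cq$.

Assuming incoherence does not help either. Our examples use $r+1$ coordinates. Repeating each one $\lfloor n/(r+1)\rfloor$ times and rescaling makes every squared row norm of $P$ at most $3r/n$.

The slow rate comes from not knowing the supports. If the $\mathcal T_t$ were known, averaging $(y_t)_i(y_t)_j$ over the noise-free times would give error $O(fr/\sqrt\alpha)$. The tracking algorithm of [1] recovers the supports under additional assumptions, so our bound does not conflict with its guarantee.

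## III. Related Work

PCA in data-dependent noise was introduced by Vaswani and Guo [2]. Their analysis was improved in [3], [1] and adapted to a federated setting in [4]. These works give upper bounds for spectral methods, with a bias term that does not vanish as $\alpha$ grows. We know of no earlier minimax lower bound or consistent estimator for the problem of Sec. II.

Cai and Zhang [5] prove matching upper and lower perturbation bounds for singular subspaces. Their lower bounds use deterministic signal and perturbation pairs, without Gaussian data or sparse noise. Work on coordinate-level corruption [10]–[12] lets the corrupted values depend arbitrarily on the sample. Lower bounds for those stronger adversaries do not carry over to noise matrices that are fixed in advance.

The closest results concern estimating a null distribution from contaminated scalar Gaussian data. Cai and Jin [6] and Kotekal and Gao [7] obtain logarithmic minimax rates by Fourier methods. Diakonikolas et al. [8] treat multivariate means under mean-shift contamination. In these models most samples are entirely clean, whereas here every sample may be noisy.

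Our estimator combines known tools: the Fourier approach of [6], [7], Mellin deconvolution [13], phase unwrapping over increasing frequencies [14], and the pairwise covariance identity of [9], which is common in cellwise robust statistics [10].

The lower bound uses the dual form of Le Cam's method (see [15]), the absorption of a small TV distance into contamination (see [16]), and a Stein kernel [18]. Identity (1) is a consequence of the classical Gaussian heat equation [17]. The new step is their use in Lemma 5.1 to hide a dense covariance shift with row-sparse noise, which yields the factor $r$.

## IV. Extensions: Small and Large Row Fractions

Corollary 2.4 restricts $b$ on both sides. The next result gives the exact transition points.

**Theorem 4.1.** Fix $r\ge2$, $n\ge r+2$, $f\ge1$ and $q\in(0,2]$.

1. If $b<\frac1{2r+2}$, then $\mathcal R_\alpha=0$ for all $\alpha\ge r/(1-(2r+2)b)$.
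2. If $\frac1{2r+2}<b<\frac14$, then $\mathcal R_\alpha\asymp1/\log\alpha$ as $\alpha\to\infty$, with constants depending on the fixed parameters and $b$.
3. If $b\ge\frac14$, then $\mathcal R_\alpha\ge q/4$ for every $\alpha$ divisible by $4$.

The proof is in Appendix II.

## V. Proof of the Lower Bound

We state two lemmas, deduce Theorem 2.2 from them, and then prove them.

### A. Main lemmas

The first lemma constructs two nearly identical Gaussian mixtures. Let $\Gamma$ be a linear map from $\mathbb R^k$ to a Euclidean space $W$ of dimension at most $k$. Let $\eta>0$ satisfy $\eta\|\Gamma\|^2\le1/4$, and let $\mathcal B$ be the set of symmetric $k\times k$ matrices of norm at most $\eta$. For $E\in\mathcal B$, define the law
$$G_E=\mathcal N(0,I_W+\Gamma E\Gamma')\quad\text{on }W.$$

**Lemma 5.1 (hiding a dense shift).** Let $\rho\in(0,1)$ and $d=k+\lceil\log_2(10\alpha)\rceil$. Let
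$$\Delta=\delta(vv'-ww'),\qquad v,w\in[-1,1]^k,\qquad 0<\delta\le\frac{\rho^4\eta}{64d}.$$
For $j=0,1$ there is a random pair $(E_j,S_j)$, with $E_j\in\mathcal B$ and $S_j\subseteq\{1,\dots,k\}$, such that:

1. $E_j-j\Delta$ vanishes on $S_j^c\times S_j^c$;
2. $\Pr(i\in S_j)\le3\rho$ for every $i$;
3. $\mathrm{TV}(\mathbb E\,G_{E_0},\mathbb E\,G_{E_1})\le1/(10\alpha)$.

The second lemma produces these laws from two different subspaces. Set $\rho=b/8$, $m=\lfloor(r+1)/2\rfloor$ and $k=2m$, so that $\rho m\ge1$. Let $v,w$ be the indicator vectors of the two halves of $\{1,\dots,2m\}$, and let $W=\{v,w\}^\perp$. For $\varepsilon\in(0,1)$, define the unit vectors
$$p_0=\frac{\sqrt{1-\varepsilon}\,v+\sqrt{1+\varepsilon}\,w}{\sqrt{2m}},\qquad p_1=\frac{\sqrt{1+\varepsilon}\,v+\sqrt{1-\varepsilon}\,w}{\sqrt{2m}}.$$
Let $P_j$ consist of an orthonormal basis of $W$ followed by $p_j$, and let $\Lambda=\operatorname{diag}(f,\dots,f,1)$. Then
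$$\mathrm{SE}(P_0,P_1)=\varepsilon,\qquad \Delta:=\frac{p_1p_1'-p_0p_0'}{f}=\frac{\varepsilon}{fm}(vv'-ww').\tag{2}$$

Let $U_1,U_2$ be subsets of the respective halves, each of size $\lfloor\rho m\rfloor$. Put $U=U_1\cup U_2$ and
$$\Gamma y=y-\frac{(v'y)\mathbf 1_{U_1}+(w'y)\mathbf 1_{U_2}}{\lfloor\rho m\rfloor}.$$
This is an oblique projection onto $W$. It changes only the coordinates in $U$, and $\|\Gamma\|\le1+\sqrt{2/\rho}$.

**Lemma 5.2 (realization by sparse noise).** There is $c_1>0$, depending only on $b$, such that the following holds whenever $\eta,\varepsilon\le c_1q$ and $q\le2$. Let $j\in\{0,1\}$ and $E\in\mathcal B$, and suppose $E-j\Delta$ vanishes on $S^c\times S^c$. Then there is a matrix $N$, with $\|N\|\le q$ and zero rows outside $S\cup U$, such that for $a\sim\mathcal N(0,\Lambda)$,
$$(P_j+N)a\ \overset{\text{law}}=\ \sqrt f\,\xi+zp_0.$$
Here $\xi\sim G_E$ and $z\sim\mathcal N(0,1)$ are independent.

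The law on the right depends on $E$ and $U$, but not on $j$.

*Proof of Theorem 2.2.* The matrices $P_j$ have rank $2m-1$. If this equals $r-1$, append one noise-free coordinate that carries an independent $\mathcal N(0,1)$ coefficient. Pad with zero rows to reach dimension $n$. Neither step affects the argument.

Decrease $c_1$ if necessary, so that $\eta:=c_1q$ satisfies $\eta\|\Gamma\|^2\le1/4$. Set
$$\varepsilon=\min\Big\{c_1q,\ \frac{fm\rho^4\eta}{64d}\Big\}.$$
Since $d\le C(r+\log\alpha)$ and $f\ge1$, we have $\varepsilon\ge cq\min\{1,fr/\log\alpha\}$. By (2), both lemmas apply.

Under hypothesis $j$, generate the matrices $N_t$ independently as follows. Draw $U_1,U_2$ uniformly. Draw $(E_j,S_j)$ from Lemma 5.1 for the resulting $\Gamma$. Take $N_t$ from Lemma 5.2, with $\mathcal T_t=S_j\cup U$. The $a_t$ are independent of all these draws.

Each index lies in $\mathcal T_t$ with probability at most $4\rho=b/2$. By Hoeffding's inequality, the drawn instance violates Assumption 2.1 with probability at most $ne^{-\alpha b^2/2}\le0.1$.

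Given $U$, the laws of one sample under the two hypotheses are within $1/(10\alpha)$ in TV. The same holds after averaging over $U$. The samples are i.i.d. under each hypothesis, so the two laws of the whole data set are within $0.1$.

Suppose an estimator had error below $\varepsilon/2$ with probability at least $0.9$ on every valid instance. Then the event $\{\mathrm{SE}(\hat P,P_j)<\varepsilon/2\}$ would have probability at least $0.81$ under hypothesis $j$. These two events are disjoint, so the TV distance would be at least $0.62$. This contradiction gives $\mathcal R_\alpha\ge\varepsilon/2$. ∎

**Remark 5.3.** Apply Lemma 5.2 with $j=1$, $E=\Delta$, $S=\emptyset$, $\varepsilon=\eta=c_1q$, and a fresh random $U$ at each time. All samples then lie in the span of $P_0$. Thus the SVD has error $c_1q$ however large $\alpha$ is.

### B. Proof of Lemma 5.1

Let $x_1,\dots,x_k$ be i.i.d., each uniform on $(0,1)$ with probability $\rho$ and zero otherwise. Let $\zeta$ be independent of them and uniform on $[0,\sigma]$, where $\sigma=\rho^2\eta/(16d)$. Define
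$$A_i=v_i(e_iv'+ve_i'),\qquad Z_v=\zeta\sum_ix_iA_i.$$
Define $Z_w$ in the same way from $w$, using independent variables, and put $Z=Z_v+Z_w$. We have $\|Z_v\|,\|Z_w\|\le2\sigma k$, and
$$\delta\le\rho^2\sigma/4,\qquad(\delta+2\sigma)k\le\eta/4.\tag{3}$$

Fix a measurable function $\phi:W\to[-1,1]$, and set
$$h(E)=\int\phi\,dG_E,\qquad\omega=\max_{\mathcal B}h-\min_{\mathcal B}h,\qquad\gamma=2^{k-d}\le\frac1{10\alpha}.$$
The function $h$ is smooth. In Steps 1 and 2 we show that
$$|\mathbb E\,h(\Delta+Z)-\mathbb E\,h(Z)|\le\rho(\omega+\gamma).\tag{4}$$

*Step 1: a derivative bound.* We claim that, for symmetric $E,D$ with $\|E\|\le\eta/2$ and $\|D\|\le1$,
$$|\partial_Dh(E)|\le M:=\frac{2d(\omega+\gamma)}{\eta}.\tag{5}$$

Choose linear coordinates in which $I_W+\Gamma E\Gamma'$ is the identity and $\Gamma D\Gamma'=\operatorname{diag}(\mu_i)$. Then $|\mu_i|\le\frac87\|\Gamma\|^2$, and $G_{E+sD}$ is the product of the laws $\mathcal N(0,1+s\mu_i)$.

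For complex $s$ with $|s|\le\eta$, we have $|s\mu_i|<1/2$. For complex $u$ with $|u-1|<1/2$, the function $y\mapsto(2\pi u)^{-1/2}e^{-y^2/(2u)}$ has $L^1$ norm $(\cos\arg u)^{-1/2}\le2$. Hence $s\mapsto h(E+sD)$ extends holomorphically to the disc $|s|\le\eta$, where its modulus is at most $2^k$.

By Cauchy's estimates, its Taylor polynomial $T$ of degree $d$ approximates it within $2^{k-d}=\gamma$ on $[-\eta/2,\eta/2]$. On this interval $E+sD\in\mathcal B$, so $|T(s)-T(0)|\le\omega+\gamma$. Bernstein's inequality says that a polynomial of degree at most $d$ that is bounded by $1$ on $[-1,1]$ has derivative at most $d$ in modulus at $0$. Rescaling gives (5).

*Step 2: masking a rank-one shift.* The characteristic function of $G_E$ at $u\in W$ is $\exp(-\|u\|^2/2-\nu'E\nu/2)$, where $\nu=\Gamma'u$. Thus $\partial_D$ multiplies it by $-\nu'D\nu/2$. Since $(\nu'A_i\nu)^2=4v_i^2\nu_i^2(v'\nu)^2$, the density of $G_E$, and therefore $h$, satisfies
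$$\partial_{A_i}^2h=4v_i^2\,\partial_{e_ie_i'}\partial_{vv'}h.\tag{6}$$

Next define $\kappa(0)=0$ and $\kappa(u)=\int_u^1(t-\rho/2)\,dt$ for $0<u\le1$. Then $0\le\kappa\le1/2$. Since $\mathbb Ex_i=\rho/2$, every smooth $\psi$ with derivative $\dot\psi$ satisfies
$$\mathbb E[(x_i-\tfrac\rho2)\psi(x_i)]=\rho\int_0^1(t-\tfrac\rho2)(\psi(t)-\psi(0))\,dt=\mathbb E[\kappa(x_i)\dot\psi(x_i)].\tag{7}$$

Fix a symmetric $E_*$ with $\|E_*\|\le\eta/4$. For $0\le\tau\le\delta$ and $0\le s\le\sigma$, let
$$E(\tau,s)=E_*+\tau vv'+s\sum_ix_iA_i,\qquad D(x)=4\operatorname{diag}\big(\kappa(x_i)v_i^2\big),$$
$$H(\tau,s)=\mathbb E_x\,h(E(\tau,s)),\qquad Q(\tau,s)=\mathbb E_x\,(\partial_{D(x)}h)(E(\tau,s)).$$
By (3), $\|E(\tau,s)\|\le\eta/2$. Also $\|D(x)\|\le2$, so (5) gives $|Q|\le2M$.

Using $\sum_iA_i=2vv'$ and (7), and then (6), we obtain
$$\begin{aligned}\partial_sH&=\sum_i\mathbb E[x_i\,\partial_{A_i}h]\\&=\rho\,\partial_\tau H+s\sum_i\mathbb E[\kappa(x_i)\,\partial_{A_i}^2h]\\&=\rho\,\partial_\tau H+s\,\partial_\tau Q.\end{aligned}$$
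Integrating over $[0,\delta]\times[0,\sigma]$ gives
$$\rho\int_0^\sigma[H(\delta,s)-H(0,s)]\,ds=\int_0^\delta[H(\tau,\sigma)-H(\tau,0)]\,d\tau-\int_0^\sigma s\,[Q(\delta,s)-Q(0,s)]\,ds.$$
The right side has modulus at most $\delta\omega+2\sigma^2M$. Dividing by $\rho\sigma$,
$$|\mathbb E\,h(E_*+\delta vv'+Z_v)-\mathbb E\,h(E_*+Z_v)|\le\frac{\delta\omega}{\rho\sigma}+\frac{2\sigma M}{\rho}\le\frac\rho2(\omega+\gamma).\tag{8}$$

Apply (8) conditionally on $Z_w$, with $E_*=Z_w-\delta ww'$. Then apply its analogue for $w$ conditionally on $Z_v$, with $E_*=Z_v-\delta ww'$. Both choices are allowed by (3). They show that $\mathbb E\,h(\Delta+Z)$ and $\mathbb E\,h(Z)$ are each within $\rho(\omega+\gamma)/2$ of $\mathbb E\,h(Z-\delta ww')$. This proves (4).

*Step 3: cancelling the remainder.* Let $g_j$ be the density of $\mathbb E\,G_{j\Delta+Z}$. Let $\mathcal M$ be the set of densities of finite mixtures of the laws $G_E$, $E\in\mathcal B$. Consider the convex set
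$$\mathcal K=\{(1-\rho)(g_0-g_1)+\rho(\tilde g_0-\tilde g_1):\ \tilde g_0,\tilde g_1\in\mathcal M\}\subset L^1(W).$$
Suppose $\mathcal K$ misses the open ball of radius $\gamma$ about $0$. By the Hahn–Banach theorem, there is then a $\phi$ with $\|\phi\|_\infty=1$ and $\int\phi g\ge\gamma$ for all $g\in\mathcal K$. But (4) gives
$$\inf_{g\in\mathcal K}\int\phi g\le(1-\rho)\rho(\omega+\gamma)-\rho\omega\le\rho\gamma<\gamma,$$
a contradiction. So some pair $\tilde g_0,\tilde g_1$ gives an element of $\mathcal K$ of norm less than $\gamma$.

We can now define $(E_j,S_j)$. With probability $1-\rho$, set $E_j=j\Delta+Z$, and let $S_j$ be the union of the supports of the two sparse vectors used in $Z$. With probability $\rho$, draw $E_j$ from the mixing law of $\tilde g_j$, and set $S_j=\{1,\dots,k\}$. Items 1 and 2 hold by construction. Item 3 holds because $\gamma\le1/(10\alpha)$. ∎

### C. Proof of Lemma 5.2

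Take $c_1$ small enough that $\eta\|\Gamma\|^2\le1/4$. Write the true data as $\ell=P_ja=\sqrt f\xi_0+z_0p_j$, where $(\xi_0,z_0)$ is standard Gaussian on $W\oplus\mathbb R$. Write the target as $\tilde y=\sqrt f\xi+zp_0$. With $\beta_j=\Gamma p_j/\sqrt f$, define
$$X=(\Gamma\ell/\sqrt f,\ z_0)=(\xi_0+z_0\beta_j,\ z_0),\qquad \tilde X=(\Gamma\tilde y/\sqrt f,\ z)=(\xi+z\beta_0,\ z).$$
Denote their two components by the subscripts $W$ and $\mathbb R$. Since $I-\Gamma$ vanishes on $W$,
$$\ell=\sqrt fX_W+X_{\mathbb R}(I-\Gamma)p_j,\qquad\tilde y=\sqrt f\tilde X_W+\tilde X_{\mathbb R}(I-\Gamma)p_0.\tag{9}$$

We have $\|\beta_j\|\le C$ and $\|p_0-p_1\|\le\sqrt2\,\varepsilon$. Hence the covariances of $X$ and $\tilde X$ have eigenvalues in $[c,C]$, and they differ by at most $C(\eta+\varepsilon)$ in norm. By (2),
$$\operatorname{Cov}(\tilde X_W)-\operatorname{Cov}(X_W)=\Gamma(E-j\Delta)\Gamma'.$$
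Let $W_2=\operatorname{span}\{\Gamma e_i:i\in S\}$, and let $W_1$ be its orthogonal complement in $W$. Vectors in $W_2$ are supported on $S\cup U$. For $u\in W_1$, the vector $\Gamma'u$ vanishes on $S$. So the two covariances have the same $W_1\times W_1$ block.

Take block Cholesky factorizations $\operatorname{Cov}X=FF'$ and $\operatorname{Cov}\tilde X=\tilde F\tilde F'$ in the order $W_1,W_2,\mathbb R$, with symmetric positive definite diagonal blocks. The factors are obtained by a fixed number of sums and products, and of inverses and square roots of uniformly positive definite matrices. These operations are Lipschitz in the spectral norm on the bounded sets involved, with dimension-free constants.

Therefore $L=\tilde FF^{-1}$ satisfies $\|L-I\|\le C(\eta+\varepsilon)$. It is block lower triangular with first block row $(I,0,0)$, and $LX$ has the law of $\tilde X$.

Define $y=\sqrt f(LX)_W+(LX)_{\mathbb R}(I-\Gamma)p_0$. By (9), $y$ has the law of $\tilde y$, and
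$$y-\ell=\sqrt f\,((L-I)X)_W+((L-I)X)_{\mathbb R}(I-\Gamma)p_0+z_0(I-\Gamma)(p_0-p_j).$$
The first term lies in $W_2$. By triangularity it depends only on $X_W=\Gamma\ell/\sqrt f$, so the factors $\sqrt f$ cancel and its norm is at most $C(\eta+\varepsilon)\|\ell\|$. The other two terms are supported on $U$ and obey the same bound.

Thus $y-\ell=Na$, where $N$ has zero rows outside $S\cup U$ and $\|N\|\le C(\eta+\varepsilon)$. This is at most $q$ when $c_1$ is small enough. ∎

## VI. Conclusions and Future Directions

For Gaussian data, fixed $q$ and fixed $b<1/4$, the minimax error of PCA-SDDN at rank $r\ge16/b$ is of order $\min\{1,fr/\log\alpha\}$. The error floor of [1] can therefore be removed, but only with a sample size exponential in the rank.

Our bounds do not match in their dependence on $b$ and $q$. In particular, we do not show that the factor $\sqrt b$ in [1] is optimal for Gaussian data. The boundary case $b=1/(2r+2)$ and the effect of additional uncorrelated noise also remain open.

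## Appendix I. Proof of Theorem 2.3

**Lemma A.1.** Let $Y_t\sim\mathcal N(0,\sigma_t^2)$ be independent, with $\sigma_t=\sigma$ for at least $(1-2b)\alpha$ indices. With probability at least $1-Ce^{-c\sqrt\alpha}$, Algorithm 1 returns
$$\hat V\in\big[\sigma^2e^{-\pi^2/\log\alpha},\ \sigma^2e^{\pi^2/\log\alpha}\big].$$

*Proof.* If $\sigma=0$, Step 1 returns zero. Otherwise, almost surely fewer than half of the $Y_t$ vanish. Put $\mu=\log\sigma$.

The expected fraction of the $\log|Y_t|$ within $K$ of $\mu$ is at least $3/4-b>1/2$. By Hoeffding's inequality, the initial median is within $K$ of $\mu$, except with probability $e^{-c\alpha}$.

The algorithm uses at most $C\log\alpha$ frequencies, all deterministic. At each of them,
$$\mathbb E\Phi(s)=\frac1\alpha\sum_{t:\sigma_t>0}\sigma_t^{\mathrm is},$$
so $e^{-\mathrm is\mu}\mathbb E\Phi(s)$ is within $2b$ of $1-2b$. Moreover,
$$|\chi(s)|^2=1/\cosh(\pi s/2)\ge\alpha^{-1/2}.$$
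Thus $\Phi(s)$ is an average of independent terms of modulus at most $\alpha^{1/4}$. Hoeffding's inequality gives $|\Phi(s)-\mathbb E\Phi(s)|\le1/2-2b$ at all the frequencies, except with probability $Ce^{-c\sqrt\alpha}$. On this event $e^{-\mathrm is\mu}\Phi(s)$ lies in the disc with center $1-2b$ and radius $1/2$. Its argument therefore has modulus at most $\theta_0$.

We show that the loop preserves the inequality $s|\hat\mu-\mu|\le\pi/2$, which holds initially. Since $\pi/2+\theta_0<\pi$, this inequality implies
$$\mathrm{Arg}(e^{-\mathrm is\hat\mu}\Phi(s))=s(\mu-\hat\mu)+\mathrm{Arg}(e^{-\mathrm is\mu}\Phi(s)).$$
The updated $\hat\mu$ is thus within $\theta_0/s$ of $\mu$, which is the required inequality at the next frequency. At termination $s>(\log\alpha)/\pi$, so $|\hat\mu-\mu|\le\pi^2/(2\log\alpha)$. ∎

*Proof of Theorem 2.3.* We may assume $\log\alpha\ge10$, since otherwise the bound is trivial. Lemma A.1 then gives relative error at most $20/\log\alpha$.

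Let $\sigma_i^2=\Sigma_{ii}$. Apply the lemma to every row. Apply it also to every combination $y^{(i)}/d_i\pm y^{(j)}/d_j$ in which $\sigma_i,\sigma_j>0$ and $d_i\in(\sigma_i/4,2\sigma_i]$, $d_j\in(\sigma_j/4,2\sigma_j]$ are powers of two. These are $O(n^2)$ combinations with deterministic coefficients. For $\alpha\ge C\log^2n$, all applications succeed with probability at least $1-n^{-10}$.

On this event, rows with $\sigma_i=0$ are estimated exactly. For the other rows $\hat\sigma_i/\sigma_i\in[1/2,2]$, so the $d_i$ chosen by Algorithm 2 are among those covered above. Hence
$$|\hat\Sigma_{ij}-\Sigma_{ij}|\le\frac{20}{\log\alpha}\cdot\frac{d_id_j}{2}\Big(\frac{\sigma_i^2}{d_i^2}+\frac{\sigma_j^2}{d_j^2}\Big)\le\frac{100\,\sigma_i\sigma_j}{\log\alpha}.$$
Summing squares gives $\|\hat\Sigma-\Sigma\|\le100\operatorname{tr}\Lambda/\log\alpha$.

By Weyl's inequality, every eigenvalue of $\hat\Sigma$ after the $r$-th has modulus at most $\|\hat\Sigma-\Sigma\|$. Therefore
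$$\lambda^-\,\mathrm{SE}(\hat P,P)\le\|(I-\hat P\hat P')\Sigma\|\le2\|\hat\Sigma-\Sigma\|,$$
which proves the theorem. ∎

## Appendix II. Proof of Theorem 4.1

*Item 1.* For a set $S$ of $r+1$ rows, let $V_S$ be the restriction of $\operatorname{span}(P)$ to $S$. At least $(1-(r+1)b)\alpha$ samples are noise-free on $S$. Almost surely, the restrictions of any $r$ of them span $V_S$.

Any subspace containing at least $(1-(r+1)b)\alpha$ of the restricted samples contains at least $(1-(2r+2)b)\alpha\ge r$ noise-free ones. So $V_S$ is the smallest such subspace, and the data determine it.

Finally, $\operatorname{span}(P)=\{y:y_S\in V_S\text{ for all }S\}$. To see this, fix $r$ linearly independent rows of $P$ and add the other rows one at a time.

*Item 2.* The upper bound is Theorem 2.3. For the lower bound, let constants depend on all the fixed parameters. Work in $\mathbb R^{r+1}$ with $\Lambda=I$. Let $u_0=\mathbf 1/\sqrt{r+1}$, and let $u_1$ be a unit vector at angle $\arcsin\varepsilon$ from it, where $\varepsilon=c/\log\alpha$. Let $P_j$ span $u_j^\perp$. The matrix $P_1P_1'-P_0P_0'$ has the form $\varepsilon(vv'-ww')$ with $v,w$ orthonormal. Choose $\rho>0$ with $\frac1{2r+2}+6\rho<b$, and a small constant $\eta$.

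At each time, draw a row $i$ and a bit $l$ uniformly. Let $\Gamma$ be the projection onto $W=u_l^\perp$ along $e_i$. Its norm is bounded for small $\varepsilon$. Apply Lemma 5.1 with $\Delta=P_{1-l}P_{1-l}'-P_lP_l'$. Use $(E,S)=(E_0,S_0)$ under hypothesis $l$, and $(E,S)=(E_1,S_1)$ under hypothesis $1-l$.

Under hypothesis $j$, let $\ell=P_ja$. The vector $\Gamma\ell$ has covariance $I_W+\mathbf 1_{\{j\ne l\}}\Gamma\Delta\Gamma'$. It differs from $\ell$ only in row $i$, by at most $C\varepsilon\|\ell\|$, and it equals $\ell$ if $j=l$.

Define $W_1,W_2$ as in Sec. V-C. This covariance and that of $G_E$ have the same $W_1\times W_1$ block. The Cholesky argument of that section, with the two blocks $W_1,W_2$, gives a map $L$ such that
$$L\Gamma\ell\sim G_E,\qquad \operatorname{range}(L-I)\subseteq W_2,\qquad\|L-I\|\le C(\eta+\varepsilon).$$
For small $\eta$ and large $\alpha$, the matrix $N=(L\Gamma-I)P_j$ has norm at most $q$. Its nonzero rows lie in $S\cup\{i\}$, and it is zero if $j=l$ and $S=\emptyset$. A given row is therefore noisy with probability at most
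$$3\rho+\frac1{r+1}\Big(\frac12+3(r+1)\rho\Big)=\frac1{2r+2}+6\rho<b.$$
The laws of one sample under the two hypotheses are within $1/(10\alpha)$ in TV. The testing argument of Sec. V-A gives $\mathcal R_\alpha\ge\varepsilon/2$ for all large $\alpha$.

*Item 3.* It suffices to treat $r=2$ and $n=4$, since we can append noise-free coordinates. Let $\Lambda=I$, and let $O$ be the plane rotation by $2\theta$, where $\sin\theta=q/2$. Put
$$P_0=\frac1{\sqrt2}\begin{bmatrix}I_2\\I_2\end{bmatrix},\qquad P_1=\frac1{\sqrt2}\begin{bmatrix}I_2\\O\end{bmatrix}.$$
Then $\mathrm{SE}(P_0,P_1)=q/2$.

For $i\in\{3,4\}$, form $X_i$ by replacing row $i$ of $P_0$ with row $i$ of $P_1$. Then $X_i$ differs from $P_1$ only in the other row of $\{3,4\}$.

For $i\in\{1,2\}$, form $X_i$ by replacing row $i$ of $P_0$ with row $i$ of $P_1O'$. Then $X_iO$ differs from $P_1$ only in the other row of $\{1,2\}$.

All these single-row differences have norm $\sqrt2\sin\theta\le q$. Also, $X_ia$ and $X_iOa$ have the same law. Cycling through $i=1,2,3,4$ therefore gives one law for the data that is valid for both $P_0$ and $P_1$, with every row noisy one quarter of the time. Hence $\mathcal R_\alpha\ge q/4$. ∎
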